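\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The gamma median and a Faber--Krahn inequality for high eigenvalues on convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For a disc, the $n$th eigenvalue of the Gaussian localization operator is the gamma distribution function with parameter $n$, evaluated at the area. We prove that if this value lies in a fixed compact subset of $(1/2,1)$ and $n$ is large, then the disc is the only maximizer of the $n$th eigenvalue among convex sets of the same area. For every $n\geq2$ we also find the exact area beyond which the disc is a local maximizer. It lies below the gamma median by $O(1/n)$, so the level $1/2$ cannot be lowered.
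\end{abstract}

\noindent
2020 {\em Mathematics Subject Classification}:\\
primary 47B35; secondary 33B20, 49Q10, 60E05.

\noindent
Keywords: median, gamma distribution, localization operator, Faber--Krahn inequality.
\bigskip

\section{Introduction}
The gamma distribution with parameter $n$ has the distribution function
$$
P(n,x)=\frac1{\Gamma(n)}\int_0^xe^{-t}t^{n-1}\,dt,
$$
and its median $m(n)$ solves $P(n,m(n))=1/2$. Chen and Rubin \cite{CR} showed that $n-1/3<m(n)<n$, and Choi \cite{C} found that
\begin{equation}\label{eq:choi}
m(n)=n-\frac13+\frac8{405n}+O(n^{-2}).
\end{equation}
Berg and Pedersen proved that $0<m'<1$ and $m''>0$ on the positive half-line (see \cite{BP1}, \cite{BP2}). In this paper the median, with its constant $1/3$, appears as the threshold in an isoperimetric problem.

Let $dA$ be planar Lebesgue measure divided by $\pi$, and call $|\Omega|=\int_\Omega dA$ the area of $\Omega$. The Fock space $\mathcal F$ consists of the entire functions in $L^2(e^{-|z|^2}dA)$. The localization operator of a bounded measurable set $\Omega$ is
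$$
T_\Omega F(z)=\int_\Omega e^{(z-w)\bar w}F(w)\,dA(w),\qquad F\in\mathcal F .
$$
Its eigenvalues $\lambda_1(\Omega)\geq\lambda_2(\Omega)\geq\cdots$ lie in $[0,1]$, have sum $|\Omega|$, and do not change under rigid motions of $\Omega$. The inequality $\lambda_n(\Omega)\geq\lambda$ means that there is an $n$-dimensional space of signals whose Gaussian spectrograms all have at least the fraction $\lambda$ of their energy in $\Omega$. For the disc $D_x=\{|z|^2<x\}$ of area $x$, Daubechies \cite{D} showed that the eigenfunctions are the monomials and that
$$
\lambda_n(D_x)=P(n,x).
$$
Thus $m(n)$ is the area at which the $n$th eigenvalue of a disc passes $1/2$.

Nicola and Tilli \cite{NT} proved that the disc maximizes $\lambda_1$ among sets of given area, and Abreu \cite{Ab} extended this to $\lambda_1+\cdots+\lambda_n$; see \cite{Ra}, \cite{Z} for related problems. These results do not compare the individual eigenvalues with those of the disc. Our main result does so.

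\begin{thm}\label{thm:main}
Let $1/2<\alpha\leq\beta<1$. There is $n_0=n_0(\alpha,\beta)$ with the following property. If $n\geq n_0$ and $\alpha\leq P(n,x)\leq\beta$, then every open convex set $\Omega$ of area $x$ satisfies
$$
\lambda_n(\Omega)\leq P(n,x),
$$
with equality only if $\Omega$ is a disc.
\end{thm}

In particular, for fixed $\lambda\in(1/2,1)$ and large $n$, the least area of a convex set with $\lambda_n(\Omega)\geq\lambda$ is exactly the $\lambda$-quantile of the gamma distribution. The second result holds for all $n\geq2$ and explains the role of the median. Put
$$
x_n=\frac{n-1+\sqrt{(n-1)(9n+7)}}4=n-\frac13-\frac8{27n}+O(n^{-2}).
$$

\begin{thm}\label{thm:local}
Let $n\geq2$.
\begin{itemize}
\item[(i)] If $x>x_n$, there is $\delta>0$ such that $\lambda_n(\Omega)\leq P(n,x)$ for every measurable $\Omega$ of area $x$ with $D_{x-\delta}\subset\Omega\subset D_{x+\delta}$. Equality holds only for discs, up to null sets.
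\item[(ii)] If $0<x<x_n$, there are convex sets $\Omega$ of area $x$, arbitrarily close to $D_x$, with $\lambda_n(\Omega)>P(n,x)$.
\end{itemize}
\end{thm}

Since $x_n<n-1/3<m(n)$, every eigenvalue of a disc that is at least $1/2$ is a local maximum. By (\ref{eq:choi}) we have $m(n)-x_n=O(1/n)$, so $P(n,x_n)\to1/2$. Hence Theorem \ref{thm:main} is false for every $\alpha<1/2$.

The closest earlier results on high eigenvalues are the two-term Weyl laws of Oldfield \cite{O} and Charles and Estienne \cite{CE}; see also \cite{H}, \cite{CG}. They show that, at levels above $1/2$, the disc eventually beats the dilates of any one other smooth domain. They cannot exclude competitors that depend on $n$. The distinction matters for the Dirichlet Laplacian. There the disc also optimizes the second Weyl term, and convex optimizers of Riesz means converge to it \cite{FL}, but it is not a local minimizer of any eigenvalue beyond the third \cite{Be}.

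\section{Proofs}
As in Fuglede's work on the classical isoperimetric inequality \cite{Fu}, we reduce the problem to nearly circular sets and use the second variation. The main difficulty is that the relevant eigenvalues are only about $n^{-1/2}$ apart, while the boundary may move by a small multiple of $n^{1/2}$. Ordinary perturbation theory does not reach that far. Instead we solve a nonlinear equation for the logarithmic derivative of the eigenfunction, with bounds independent of $n$.

Throughout, $n\geq2$ and
$$
j=n-1,\qquad y=x-j,\qquad R=\sqrt x .
$$
Let $p_l=p_l(x)=e^{-x}x^l/l!$, with $p_l=0$ for $l<0$, and let $\mu_l=\sum_{i>l}p_i$. Then $\mu_l=P(l+1,x)$ for $l\geq0$ and $\mu_l=1$ for $l<0$. For $k\geq1$ put
$$
a_k=\frac{xp_{j+k}}{\mu_j-\mu_{j+k}},\qquad
b_k=\frac{xp_{j-k}}{\mu_{j-k}-\mu_j},\qquad
d_k=y-a_k+b_k .
$$
We have $a_1=x$, $b_1=j$, $d_1=0$ and
\begin{equation}\label{eq:d2}
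d_2=\frac{2x^2-jx-j(j+2)}{(x+j)(x+j+2)}.
\end{equation}
The positive zero of $d_2$ is $x_n$. The standard normal distribution function is denoted by $\Phi$.

The theorems follow from four lemmas, which are proved afterwards.

\begin{lemma}\label{lemma:second}
Fix $n$ and $x$, and let $|\Omega|=x$ and $D_{x-\delta}\subset\Omega\subset D_{x+\delta}$. With $z=\sqrt\rho\,e^{i\varphi}$ put
$$
g(\varphi)=\int(1_\Omega-1_{D_x})\,d\rho=\sum_kg_ke^{ik\varphi},\qquad
I=\int(\rho-x)(1_\Omega-1_{D_x})\,dA .
$$
Then $\sum_{k\geq1}|g_k|^2\leq I\leq\delta^2$, and as $\delta\to0$,
$$
\lambda_n(\Omega)=\mu_j-\frac{p_j}x\Big[y\Big(I-\sum_{k\geq1}|g_k|^2\Big)+\sum_{k\geq2}d_k|g_k|^2\Big]+O(\delta I).
$$
\end{lemma}

\begin{lemma}\label{lemma:sign}
For $x\geq x_n$ and $k\geq1$ we have
$$
d_k\geq\frac{x-x_n}{14+y/R}\cdot\frac{k^2-1}{x+k^2}.
$$
\end{lemma}

\begin{lemma}\label{lemma:round}
Consider a sequence of triples $(n,x,\Omega)$ with $n\to\infty$ and $P(n,x)\to\lambda\in(1/2,1)$, where $\Omega$ is convex, $|\Omega|=x$ and $\lambda_n(\Omega)\geq P(n,x)$. Then the perimeter $L$ of $\Omega$ satisfies $L/(2\pi R)\to1$.
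\end{lemma}

For a function $f$ of period $2\pi R$ we write $\av f$ for its mean, $\hat f(k)=\av{f(u)e^{-iku/R}}$ and
$$
E(f)=\sum_k\min(k^2/R^2,1)\,|\hat f(k)|^2 .
$$

\begin{lemma}\label{lemma:uniform}
Let $1/2<\alpha\leq\beta<1$. There are positive constants $n_1,\varepsilon_0,c$, depending only on $\alpha$ and $\beta$, such that the following holds when $n\geq n_1$ and $\alpha\leq P(n,x)\leq\beta$. Let $\Omega$ have area $x$, barycentre $0$ and boundary
\begin{equation}\label{eq:graph}
\{r\exp((iu+f(u))/R):u\in\mathbb R\},
\end{equation}
where $r>0$ and $f$ is a real Lipschitz function of period $2\pi R$ with $\av f=0$ and $\|f'\|_\infty\leq\varepsilon_0$. Then
$$
\lambda_n(\Omega)\leq P(n,x)-cE(f).
$$
\end{lemma}

{\it Proof of Theorem \ref{thm:main}.} If the theorem fails, there is a sequence as in Lemma \ref{lemma:round}, with $\alpha\leq P(n,x)\leq\beta$, in which no $\Omega$ is a disc. Place the barycentres at $0$. By that lemma, Blaschke's selection theorem and the equality case of the isoperimetric inequality, $\Omega/R$ converges to the unit disc.

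If a convex curve lies between the circles of radii $1\pm\delta$ and surrounds the smaller one, then the angle between its outer normal and the radius has cosine at least $(1-\delta)/(1+\delta)$. When $\partial\Omega$ is written in the form (\ref{eq:graph}), the tangent of this angle is $|f'|$. Hence $\|f'\|_\infty\to0$. Since $f\neq0$, Lemma \ref{lemma:uniform} gives $\lambda_n(\Omega)<P(n,x)$ far out in the sequence, a contradiction. \hfill$\square$
\medskip

{\it Proof of Theorem \ref{thm:local}.} (i) After a translation of size $O(\delta)$, which replaces $\delta$ by a fixed multiple, we may assume that the barycentre is $0$. Then $\int\sqrt\rho\,e^{-i\varphi}(1_\Omega-1_{D_x})\,dA=0$, so $g_1=O(I)$. By Lemma \ref{lemma:sign}, the number $c=\min(y,\inf_{k\geq2}d_k)$ is positive. The square bracket in Lemma \ref{lemma:second} is at least $c(I-|g_1|^2)$. For small $\delta$ we get $\lambda_n(\Omega)\leq\mu_j-c'I$ with $c'>0$, and $I=0$ only if $\Omega=D_x$ almost everywhere.

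(ii) The set $\{\rho<x+\delta\cos2\varphi\}$ has area $x$ and is convex for small $\delta$. By Lemma \ref{lemma:second} its $n$th eigenvalue is $\mu_j-p_jd_2\delta^2/(4x)+O(\delta^3)$, and $d_2<0$ by (\ref{eq:d2}). \hfill$\square$

\begin{rem}
Some geometric hypothesis is needed. For $n\geq2$ and small $\delta$, the annulus $D_{x+\delta}\setminus D_\delta$ has $n$th eigenvalue $P(n,x+\delta)-P(n,\delta)>P(n,x)$. Also, the convexity theorem of \cite{BP2} gives $m(k)+m(l)<m(k+l)$, so two distant discs of total area $m(k+l)$ can have $\lambda_{k+l}>1/2$.

The proof gives no value for $n_0$ and does not cover $\alpha=1/2$ or $\beta=1$. We conjecture that the conclusion of Theorem \ref{thm:main} holds for all $n$ and all $x\geq m(n)$.
\end{rem}

{\it Proof of Lemma \ref{lemma:second}.} We have $dA=d\rho\,d\varphi/2\pi$ and $g_0=0$. On a given ray let $m_+$ and $m_-$ be the $d\rho$-measures of $\Omega\setminus D_x$ and $D_x\setminus\Omega$. Then $g=m_+-m_-$ and
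$$
\tfrac12(m_+^2+m_-^2)\leq\int(\rho-x)(1_\Omega-1_{D_x})\,d\rho\leq\delta^2 .
$$
This proves the bounds on $I$. It also shows that $V=T_\Omega-T_{D_x}$ satisfies $\|V\|\leq|\Omega\triangle D_x|\leq2\sqrt I$. The eigenvalue $\mu_j$ is simple and isolated, so in the basis $z^l/\sqrt{l!}$ second order perturbation theory gives
$$
\lambda_n(\Omega)=\mu_j+V_{jj}+\sum_{l\geq0,\ l\neq j}\frac{|V_{lj}|^2}{\mu_j-\mu_l}+O(\|V\|^3),
$$
where
$$
V_{lj}=\int(1_\Omega-1_{D_x})\sqrt{p_j(\rho)p_l(\rho)}\,e^{i(j-l)\varphi}\,dA .
$$
Expand around $\rho=x$ and note that the integrand of $I$ is nonnegative. Since $p_j'(x)=-yp_j/x$, we obtain $V_{jj}=-yp_jI/x+O(\delta I)$. Moreover $V_{lj}=\sqrt{p_jp_l}\,g_{l-j}$ up to an error of $\ell^2$-norm $O(I)$. Pairing $l=j+k$ with $l=j-k$ gives the formula. \hfill$\square$
\medskip

{\it Proof of Lemma \ref{lemma:sign}.} From $(l+1)p_{l+1}=xp_l$ we get
$$
a_{k+1}=\frac{xa_k}{a_k+j+k+1},\qquad b_{k+1}=\frac{(j-k)b_k}{x+b_k}.
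$$
Put $b=b_k$ and $N=x+b+k+1$. Then $N-d_k=a_k+j+k+1>0$ and
\begin{equation}\label{eq:rec}
d_{k+1}=\frac{q_k}{(x+b)N}+\frac{x(j+k+1)}{N(N-d_k)}\,d_k,
\end{equation}
where $q_k=(k+1)xy+b(x-kb-k(k+1))$. We first show that
\begin{equation}\label{eq:q}
b\leq x/k,\qquad q_k\geq(k+1)x(x-x_n).
\end{equation}
This is clear for $k>j$, where $b=0$. For $k\leq j$ put
$$
v=\frac x{kb}=\frac1k\sum_{l=1}^k\prod_{i=1}^l\frac x{j-k+i},
\quad\text{so that}\quad
\frac{q_k}b=x\Big(1-\frac1v\Big)+k(k+1)(yv-1).
$$
Here $v\geq1$ and $v$ increases with $x$. Hence $q_k/b-k(k+1)(x-x_n)v$ increases with $x$, and it is enough to prove $q_k\geq0$ at $x=x_n$. For $k=1$ there is equality, so let $2\leq k\leq j$.

At $x=x_n$ we have $2y^2+3jy=2j$. Thus $1/2\leq y<2/3$, and $\delta=2/3-y=2y^2/(3j)$ is at most $\min(1/6,8/(27j))$. Using $x/(j-i)\geq e^{(y+i)/x}$ and the inequality of the arithmetic and geometric means, we find $v\geq e^\theta$ with
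$$
\theta=\frac1{kx}\sum_{i=0}^{k-1}(i+1)(y+i)=\frac{k(k+1)}x\Big(\frac13-\frac\delta{2k}\Big)\geq\frac7{4x}\geq\frac{21}{16j}.
$$
Therefore
\begin{align*}
\frac{q_k}{k(k+1)b}&\geq\Big(\frac13-\frac\delta{2k}\Big)\Big(1-\frac\theta2\Big)+y(1+\theta)-1\\
&\geq\theta\Big(y-\frac16\Big)-\frac54\delta\ \geq\ \frac7{16j}-\frac{10}{27j}>0,
\end{align*}
and (\ref{eq:q}) follows.

Now let $\omega_k=(k^2-1)/(x+k^2)$ and $c=(x-x_n)/(14+y/R)$. Since $b\leq x/k$,
$$
\omega_{k+1}-\omega_k\leq\frac{4(k+1)}N,\qquad(2b+y+k+1)\omega_k\leq(k+1)\Big(3+\frac y{2R}\Big).
$$
We also have
$$
\frac{x(j+k+1)}{N^2}=\Big(1-\frac{b+k+1}N\Big)\Big(1-\frac{b+y}N\Big)\geq1-\frac{2b+y+k+1}N .
$$
If $d_k\geq c\,\omega_k$, which is true for $k=1$, then (\ref{eq:rec}) and (\ref{eq:q}) give
$$
d_{k+1}\geq c\,\omega_{k+1}+\frac{k+1}N\Big(\frac{x-x_n}2-c\Big(7+\frac y{2R}\Big)\Big)=c\,\omega_{k+1}.
$$
The lemma follows by induction. \hfill$\square$
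\medskip

{\it Proof of Lemma \ref{lemma:round}.} By the central limit theorem, $n=x-(\tau+o(1))R$ with $\tau=\Phi^{-1}(\lambda)>0$. Fix $\tau'\in(0,\tau)$, and let $N$ be the number of eigenvalues of $T_\Omega$ that are at least $\lambda'=\Phi(\tau')$. Eventually $N\geq n$.

We compute traces by the method of Kac and Widom (see \cite{W}). Let $k(z,w)=\exp(z\bar w-|z|^2/2-|w|^2/2)$. For $q\geq2$ and $Y=(y_0,\ldots,y_{q-1})$ with $y_0=0$, put
$$
K(Y)=k(y_0,y_1)k(y_1,y_2)\cdots k(y_{q-1},y_0),\qquad\Omega_Y=\bigcap_i(\Omega-y_i),
$$
and $dY=dA(y_1)\cdots dA(y_{q-1})$. The function $K$ is rotation invariant, has Gaussian decay, and has integral $1$ by the reproducing property. Cyclic products of $k$ are translation invariant, so
\begin{equation}\label{eq:trace}
\tr T_\Omega^q=\int K(Y)|\Omega_Y|\,dY .
\end{equation}

We first show that the inradius $r$ of $\Omega$ tends to infinity. Suppose it is bounded along a subsequence. Place a diameter of $\Omega$, of length $\ell$, horizontally, and let $w$ be the height of $\Omega$. Then $\ell w/2\leq\pi x\leq rL\leq\pi r\ell$, so $w$ is bounded and $\ell\to\infty$.

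The Bargmann transform (see \cite{Fo}), suitably scaled, identifies $\mathcal F$ with $L^2(\mathbb R)$. It turns $k(\cdot,z)$ into a function of squared modulus $2\Phi'(2t-2\im z)$, and the localization operator $T$ of the strip $0<\im z<w$ into multiplication by
$$
\Lambda_w(t)=\Phi(2t)-\Phi(2t-2w).
$$
As $1/2<\lambda_n(\Omega)\leq\max\Lambda_w\leq w$, the heights are also bounded below. Let $H(Y)=\max_i\im y_i-\min_i\im y_i$. For a strip of any width $w$, computing $\int_0^w\langle T^{q-1}k(\cdot,is),k(\cdot,is)\rangle\,ds$ in two ways gives
$$
\int K(Y)(w-H(Y))_+\,dY=\int\Lambda_w(t)^q\,dt .
$$

Compress $\Omega$ horizontally by the factor $\ell$. After translations and along a subsequence, the compressed sets converge to a convex body with vertical chord lengths $w(u)$, $0\leq u\leq1$. Their indicator functions converge in $L^1$, so $\pi|\Omega_Y|/\ell\to\int(w(u)-H(Y))_+\,du$. By (\ref{eq:trace}),
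$$
\frac\pi\ell\tr T_\Omega^q\to\iint\Lambda_{w(u)}(t)^q\,dt\,du,
$$
and this also holds for $q=1$. These moments determine the weak limit of the measures $(\pi/\ell)\sum_i\lambda_i\delta_{\lambda_i}$. Since $\Lambda_w(t)\geq\lambda'$ forces $\tau'/2\leq t\leq w-\tau'/2$, we get
$$
\limsup\frac{\pi N}\ell\leq\int(w(u)-\tau')_+\,du<\int w(u)\,du=\lim\frac{\pi x}\ell=\lim\frac{\pi n}\ell .
$$
This contradicts $N\geq n$. Hence $r\to\infty$.

Let $\mathbf n$ be the outer normal, $|Y|=\max_i|y_i|$ and
$$
B(\Omega,Y)=\frac1\pi\int_{\partial\Omega}\max_i(y_i\cdot\mathbf n)\,ds .
$$
This is a multiple of a mixed area, so it is monotone and homogeneous of degree one in the convex set $\Omega$ (see \cite{S}). For a polygon, $\Omega_{tY}$ is obtained by moving each side inwards with speed $\max_i(y_i\cdot\mathbf n)$. Thus $|\Omega_{tY}|$ decreases at the rate $B(\Omega_{tY},Y)$ until it vanishes. If $|Y|<r$ and $0\leq t\leq1$, then $\Omega_{tY}$ contains a translate of $(1-|Y|/r)\Omega$. Consequently
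$$
(1-|Y|/r)B(\Omega,Y)\leq|\Omega|-|\Omega_Y|\leq B(\Omega,Y)
$$
for all $Y$, first for polygons and then by approximation for all convex $\Omega$. By (\ref{eq:trace}) and rotation invariance, $\tr(T_\Omega-T_\Omega^q)=(c_q+O(1/r))L$, where $c_q$ and the implied constant depend only on $q$.

It follows that the measures $L^{-1}\sum_i\lambda_i(1-\lambda_i)\delta_{\lambda_i}$ have the same weak limit as for large discs. By the central limit theorem and Chebyshev's inequality, that limit is the image under $\Phi$ of $\Phi(t)(1-\Phi(t))\,dt/2\pi$. We integrate the bounded function $(1_{s\geq\lambda'}-s)/(s(1-s))$, whose only discontinuity is at $\lambda'$, and obtain
$$
\frac{N-x}L\to\frac1{2\pi}\int(1_{t\geq\tau'}-\Phi(t))\,dt=-\frac{\tau'}{2\pi}.
$$
Now $N\geq n$ gives $\limsup L/(2\pi R)\leq\tau/\tau'$. Let $\tau'\to\tau$ and use $L\geq2\pi R$. \hfill$\square$
\medskip

{\it Proof of Lemma \ref{lemma:uniform}.} Constants depend only on $\alpha$ and $\beta$, unless stated otherwise. By the central limit theorem, $\xi=y/R$ satisfies $c\leq\xi\leq C$ for large $n$. Write $\varepsilon=\|f'\|_\infty$ and $E=E(f)\leq\varepsilon^2$. We may assume $\varepsilon>0$.

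Let $S=\{|\im s|\leq1\}$. Let $\mathcal B$ be the space of continuous functions on $S$ of period $2\pi R$ that are holomorphic inside, and $\mathcal B_0$ its subspace of functions with mean zero. On a horizontal line we use the norms $\|\sigma\|_q=\av{|\sigma|^q}^{1/q}$, $1\leq q\leq\infty$. For $\sigma\in\mathcal B$, the symbol $\|\sigma\|_q$ means the maximum over all such lines in $S$. By Hardy's convexity theorem it is attained on an edge of $S$. For real $u$ put $\sigma^\sharp(u)=\max_{|s-u|\leq1/2}|\sigma(s)|$. The mean value property gives $\|\sigma^\sharp\|_q\leq C\|\sigma\|_q$ on $\mathcal B$.

\smallskip
{\it Step 1: a family of domains.} Let $f_0$ be the convolution of $f$ with a Gaussian, $\hat f_0(k)=e^{-k^2/R^2}\hat f(k)$. It is entire, and
$$
\|f_0'\|_q+\|f_0/R\|_q+\|f-f_0\|_q\leq
\begin{cases}C\varepsilon,&q=\infty,\\ C\sqrt E,&q=2,\end{cases}
$$
where the first two norms are taken on $S$ and the last on $\mathbb R$. For each real $u$, the right side of the equation
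$$
h=f\big(u+\im f_0(u-ih)\big)-\re f_0(u-ih)
$$
is a contraction of $[-1,1]$ with constant $C\varepsilon$. The solution $h(u)$ is continuous and periodic, and
\begin{equation}\label{eq:h}
|h-(f-f_0)|\leq C\varepsilon|f-f_0| .
\end{equation}

For complex $t$ put $\eta=|t|\varepsilon$ and $\nu=|t|\sqrt E\leq\eta$. We assume $\eta<\eta_0$, where $\eta_0$ is a small constant; $\varepsilon_0$ is chosen afterwards and is much smaller. Define
$$
Z(s)=r_t\,e^{(is+tf_0(s))/R},\qquad Z_*(s)=r_t\,e^{(-is+tf_0(s))/R},
$$
where $r_t$, close to $R$, is determined by
\begin{equation}\label{eq:area}
r_t^2\av{e^{2tf_0/R}}+R\kappa=x,\qquad
\kappa=2\Big\langle\int_0^{th(u)}Z'(u-i\tau)Z_*'(u+i\tau)\,d\tau\Big\rangle .
\end{equation}
This equation is linear in $r_t^2$. Expanding the integrands and using the bounds above, we get $\kappa=2t\av h+O(\nu^2)$ and $r_t/R=1-t\av h/R+O(\nu^2)$. Write
\begin{equation}\label{eq:gamma}
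Z'(s)=ie^{is/R}(1+\gamma(s)),\qquad Z_*'(s)=-ie^{-is/R}(1+\gamma_*(s)).
\end{equation}
Thus $1+\gamma$ and $1+\gamma_*$ equal $(r_t/R)e^{tf_0/R}(1\mp itf_0')$. Each $\phi\in\{\gamma,\gamma_*,\kappa,th\}$ is holomorphic in $t$ and satisfies
\begin{equation}\label{eq:data}
\|\phi\|_\infty\leq C\eta,\qquad\|\phi\|_2\leq C\nu,\qquad\av\phi=c_\phi t+O(\nu^2),
\end{equation}
where $c_\phi$ may depend on $h$ and $R$, but not on $t$.

Since $|tf_0'|<1$, the map $Z$ is injective on $S$ modulo the period. For real $t$ we have $\overline{Z(s)}=Z_*(\bar s)$, and we let $\Omega_t$ be the domain bounded by the curve $u\mapsto Z(u-ith(u))$. Equation (\ref{eq:area}) says that $|\Omega_t|=x$. We have $\Omega_0=D_x$. By the choice of $h$, the set $\Omega_1$ is a dilate of $\Omega$, and hence $\Omega_1=\Omega$.

\smallskip
{\it Step 2: the eigenvalue equation.} For $\sigma_0\in\mathcal B_0$ put
$$
\sigma=i\kappa+\sigma_0,\qquad\psi(s)=\exp\int_0^s(Z_*Z'-i\xi+\sigma).
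$$
By (\ref{eq:area}) the integrand has mean $ij/R$, so $\psi$ is periodic. Put
$$
\Psi(s,u,v)=\int_s^u\big[(Z_*(w)-Z_*(v))Z'(w)-i\xi+\sigma(w)\big]\,dw,
$$
so that $e^{\Psi}=e^{(Z(s)-Z(u))Z_*(v)}\psi(u)/\psi(s)$. For nonreal $s\in S$ define
\begin{align*}
G(s)={}&1_{\im s>0}+\frac1{2\pi i}\int\frac{e^{\Psi(s,u,u)}Z'(u)}{Z(s)-Z(u)}\,du\\
&+\frac1\pi\int\!\!\int_0^{th(u)}e^{\Psi(s,u-i\tau,u+i\tau)}Z'(u-i\tau)Z_*'(u+i\tau)\,d\tau\,du,
\end{align*}
where $u$ runs over a real period. The first integrand has residue $-1$ at $u=s$, so $G$ extends holomorphically across the real axis. Both $G$ and $G'$ belong to $\mathcal B$.

Let $t$ be real, and define $F$ on the annular region $Z(S)$ by $F\circ Z=\psi$. Write $F=F_++F_-$, where $F_+$ extends holomorphically inwards, and $F_-$ extends outwards and vanishes at infinity. Let $\Omega'$ be the interior of the curve $Z(\mathbb R)$. Cauchy's formula gives, for $z=Z(s)$,
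\begin{equation}\label{eq:GF}
G(s)F(z)=F_-(z)+\Theta(z),
\end{equation}
where
\begin{align*}
\Theta(z)={}&\frac1{2\pi i}\int_{\partial\Omega'}\frac{e^{(z-w)\bar w}-1}{z-w}F(w)\,dw\\
&+\int(1_{\Omega_t}-1_{\Omega'})e^{(z-w)\bar w}F(w)\,dA(w).
\end{align*}
The function $\Theta$ is entire of exponential type, so it lies in $\mathcal F$. If $F\in\mathcal F$, then $\Theta=T_{\Omega_t}F$ by Stokes' theorem. Hence $G$ is constant if $F$ is an eigenfunction. Conversely, suppose $G$ is a constant $\lambda\neq0,1$. Then (\ref{eq:GF}) gives $F_-=0$ and $\lambda F=\Theta$, so $F$ is an eigenfunction of $T_{\Omega_t}$ with eigenvalue $\lambda$.

When $t=0$, the right side of (\ref{eq:GF}) maps $z^l$ to $\mu_lz^l$ for every integer $l$. For $l<0$ this is seen by putting $\bar w=x/w$ and moving the contour to infinity.

\smallskip
{\it Step 3: a uniform expansion.} Put $H=G+G'$. By periodicity, $H$ is constant exactly when $G$ is. Let $X=(\gamma,\gamma_*,\sigma,th)$, and let $\|X\|_q$ be the sum of the four norms. We claim that if $\|X\|_\infty$ is small, then on each edge of $S$
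\begin{equation}\label{eq:exp}
H=\mu_j+\mathcal LX+\mathcal R,
\end{equation}
where $\mathcal L$ is linear, is independent of $t$, commutes with real translations, and
\begin{equation}\label{eq:tame}
\begin{gathered}
\|\mathcal LX\|_q\leq C\|X\|_q,\qquad\|\mathcal R\|_q\leq C\|X\|_\infty\|X\|_q\qquad(q=2,\infty),\\
\|\mathcal R\|_1\leq C\|X\|_2^2 .
\end{gathered}
\end{equation}

For $s$ on an edge, differentiate under the integral sign and then put $u=\re s+v$. This gives
$$
H(s)=1_{\im s>0}+\int_{-\pi R}^{\pi R}J(X;s,v)\,dv .
$$
Write all differences of values of $Z$ or $Z_*$ as integrals of (\ref{eq:gamma}), taken along the segments from $s$ to $u$ and from $u$ to $u\pm i\tau$. Then $J$ is an explicit expression which makes sense for any small quadruple $X$. It does not change when $X$ and $s$ are translated together. At $X=0$ we have $\Psi(s,u,u)=R^2(e^{iw/R}-1-iw/R)+i\xi w$ with $w=s-u=-v\pm i$, and therefore
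$$
\re\Psi\leq C-cv^2,\qquad|Z(s)-Z(u)|\geq c(1+|v|).
$$
Put $U=|\gamma|+|\gamma_*|+|\sigma|$ and
$$
W=U(s)+\int_0^1U(s+\theta(u-s))\,d\theta+U^\sharp(u)+|th(u)| .
$$
Replace $X$ by $\zeta X$, where $\zeta\in\mathbb C$ and $|\zeta|W\leq\eta_1$. Compared with $X=0$, the exponents $\Psi$ change by at most $C\eta_1(1+v^2)$, and $Z(s)-Z(u)$ changes by at most $C\eta_1(1+|v|)$. The remaining factors, including $\partial_s\Psi$, are $O(1+|v|)$. So for a small constant $\eta_1$, the function $J(\zeta X;s,v)$ is holomorphic in $\zeta$ and bounded by $Ce^{-cv^2}$.

Let $J_1$ be its derivative at $\zeta=0$, which is linear in $X$. When $W\leq\eta_1/2$, Cauchy's estimates give
$$
|J_1|\leq Ce^{-cv^2}W,\qquad|J(X;s,v)-J(0;s,v)-J_1|\leq Ce^{-cv^2}W^2 .
$$
For fixed $v$, regarded as a function of $\re s$, $W$ satisfies $\|W\|_q\leq C\|X\|_q$. Minkowski's inequality now proves the claim.

\smallskip
{\it Step 4: inverting the linear part.} Put $\mathcal L_0\sigma_0=\mathcal L(0,0,\sigma_0,0)$. If $t=0$ and $\sigma_0=\zeta e^{iks/R}$ with $k\neq0$, then $\psi$ is a multiple of
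$$
e^{ijs/R}\Big(1+\zeta\frac R{ik}e^{iks/R}+O(\zeta^2)\Big).
$$
By the end of Step 2, $\mathcal L_0$ is therefore the Fourier multiplier
$$
(\mu_{j+k}-\mu_j)\Big(1+\frac R{ik}\Big)=(iR-k)w_k,\qquad w_k=\frac{\mu_j-\mu_{j+k}}k .
$$
Set $w_0=p_j$. We show that the multiplier $M(k)=1/((iR-k)w_k)$ is bounded on $\mathcal B$ in $\|\cdot\|_2$ and $\|\cdot\|_\infty$, uniformly in $n$.

By Stirling's formula and unimodality, $p_{j+k}\geq c/R$ for $|k|\leq R$, and $p_{j+k}\leq C/(R+|k|)$ for all $k$. Hence $|p_l-p_{l-1}|=p_l|x-l|/x\leq C/R^2$. The number $w_k$ is the average of $|k|$ consecutive $p_l$, starting at $j+1$ or ending at $j$. It follows that
$$
\frac c{R+|k|}\leq w_k\leq\frac C{R+|k|},\qquad|w_{k+1}-w_k|\leq\frac C{(R+|k|)^2}.
$$
So $M$ is bounded, which settles the case of $\|\cdot\|_2$. Next put $\chi(k)=1/(1+e^{-2k/R})$ and write
$$
M=-\frac\chi{\mu_j}+\frac{1-\chi}{1-\mu_j}+M_1 .
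$$
Since $1/M(k)=iRw_k+\mu_{j+k}-\mu_j$, the preceding bounds and Chebyshev's inequality give
\begin{equation}\label{eq:M1}
|M_1(k)|\leq\frac{CR}{R+|k|},\qquad|M_1(k+1)-M_1(k)|\leq\frac C{R+|k|}.
\end{equation}
Let $K(u)=\sum M_1(k)e^{iku/R}$ and $\omega(u)=1+R^2|1-e^{iu/R}|^2$. Parseval's formula gives $\av{\omega|K|^2}\leq CR$, while $\av{1/\omega}\leq C/R$. Thus $\|K\|_1\leq C$, and $M_1$ is bounded in $\|\cdot\|_\infty$.

The multiplier $1/(2\cosh(k/R))$ also satisfies (\ref{eq:M1}). Applied to the restriction of $\sigma\in\mathcal B$ to $\mathbb R$, it gives the values of $\chi\sigma$ on the upper edge, and also those of $(1-\chi)\sigma$ on the lower edge. So $\chi$ is bounded on $\mathcal B$ in $\|\cdot\|_\infty$, and hence so is $M$.

\smallskip
{\it Step 5: solving the equation.} Consider the map of a small ball of $\mathcal B_0$ into $\mathcal B_0$ given by
$$
\mathcal K(\sigma_0)=\sigma_0-M(H-\av H).
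$$
It is holomorphic in $(t,\sigma_0)$, and its fixed points are the $\sigma_0$ for which $G$ is constant. Since $M\mathcal L_0\sigma_0=\sigma_0$, formulas (\ref{eq:data}), (\ref{eq:exp}) and (\ref{eq:tame}) give
\begin{align*}
\|\mathcal K(\sigma_0)\|_\infty&\leq C(\eta+\|\sigma_0\|_\infty^2),\\
\|\mathcal K(\sigma_0)\|_2&\leq C\nu+C(\eta+\|\sigma_0\|_\infty)\|\sigma_0\|_2 .
\end{align*}
Choose a small constant $\delta$, and then $\eta_0$, so that $\mathcal K$ maps the ball $\|\sigma_0\|_\infty\leq\delta$ into the ball of radius $\delta/10$. By Cauchy's estimates it is a contraction on the ball of radius $\delta/2$. Its unique fixed point there is holomorphic in $t$. If $\eta_0$ is small, the two estimates show that it satisfies $\|\sigma_0\|_\infty\leq C\eta$ and $\|\sigma_0\|_2\leq C\nu$.

Let $\lambda(t)$ be the corresponding constant value of $G$. It is holomorphic for $|t|<\eta_0/\varepsilon$, and $\lambda(t)=\mu_j+O(\eta)$ differs from $0$ and $1$. Take means in (\ref{eq:exp}). Translation invariance gives $\av{\mathcal LX}=\mathcal L\av X$, and $\av\sigma=i\kappa$. By (\ref{eq:data}) and (\ref{eq:tame}) there are a number $\ell$ and a holomorphic function $Q$ such that
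$$
\lambda(t)=\mu_j+\ell t+t^2Q(t),\qquad|Q(t)|\leq CE\quad\text{for }|t|<\eta_0/\varepsilon .
$$
Schwarz's lemma yields the key estimate
\begin{equation}\label{eq:key}
\lambda(1)=\mu_j+\ell+Q(0)+O(\varepsilon E).
\end{equation}

\smallskip
{\it Step 6: identifying the terms.} For $0\leq t\leq1$, Step 2 shows that $\lambda(t)$ is an eigenvalue of $T_{\Omega_t}$, with an eigenfunction $F$ that has no zeros on $Z(S)$. This eigenvalue is simple. Indeed, if $F_1$ is another eigenfunction for it, then for small $\zeta$ the function $F+\zeta F_1$ gives a nearby fixed point of $\mathcal K$, so $F_1/F$ is constant by uniqueness. The eigenvalues depend continuously on $t$, so the index of this simple eigenvalue is constant. Hence $\lambda(t)=\lambda_n(\Omega_t)$.

Now fix $n$, $x$ and $f$, and let $t\to0$. Put $v=f_0+h-\av h$. The boundary of $\Omega_t$ lies within $o(t)$ of the curve $\rho=x+2Rt\,v(R\varphi)$. Lemma \ref{lemma:second} therefore gives
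$$
\ell=0,\qquad Q(0)=-4p_j\sum_{k\geq2}d_k|\hat v(k)|^2 .
$$
Since $p_j\geq c/R$, $x-x_n\geq cR$ and $y/R\leq C$, Lemma \ref{lemma:sign} shows that $p_jd_k\geq c\min(k^2/R^2,1)$ for $k\geq2$.

By (\ref{eq:h}) we have $\|v-f\|_2\leq C\varepsilon\sqrt E$. The barycentre condition reads $\av{e^{3f/R}e^{-iu/R}}=0$, so $|\hat f(1)|/R\leq C\|f/R\|_2^2\leq CE$. The frequencies $\pm1$ thus contribute at most $C\varepsilon^2E$ to $E$. Consequently $Q(0)\leq-cE$ for small $\varepsilon$, and (\ref{eq:key}) gives
$$
\lambda_n(\Omega)\leq P(n,x)-(c-C\varepsilon)E .
$$
This proves the lemma when $\varepsilon_0$ is small enough. \hfill$\square$

\end{document}
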